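\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}
\def\w{\mathbf{w}} \def\B{\mathcal{B}} \def\C{\mathcal{C}} \def\D{\mathcal{E}}
\def\E{\mathbb{E}} \def\R{\mathbb{R}} \def\V{\mathbb{V}}
\DeclareMathOperator{\tr}{tr} \DeclareMathOperator{\Cov}{Cov}
\newtheorem{property}{Property} \newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma} \newtheorem{thm}{Theorem}
\title{The Price of Stratification in Minibatch Stochastic Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Stratified sampling lowers the variance of minibatch Stochastic Gradient Descent (SGD) by drawing examples from precomputed clusters. Determinantal and other repulsive samplers have been proposed as more flexible replacements. We determine how much variance is lost by using strata instead. The competitor is any sampler that selects exactly $b$ distinct examples with pairwise nonpositive correlations and weights them by inverse inclusion probabilities. For every $k\ge b$, one fixed partition, sampled independently with $k$ draws, has at most $O(b/(k-b+1))$ times the competitor's variance, for all losses and all iterates simultaneously. With no extra draws, a list of $R$ precomputed partitions achieves the factor $O(1+b/R)$. Both bounds are tight up to absolute constants. These are existence results, and the constants are large.
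\end{abstract}

\section{Introduction}
The progress of minibatch SGD is limited by the variance of its gradient estimates. Zhao and Zhang~\cite{ZZ} reduced this variance by clustering the training set and sampling independently from each cluster. They described a strategy whose clusters change between iterations, and a cheaper one whose clusters are computed once. Later work replaced clusters by soft repulsion between similar examples, usually through a Determinantal Point Process (DPP)~\cite{ZKM,ZOMS,BGL,TGBG}. Repulsion does not require the data to form clusters, so one may expect it to be much more powerful.

In this paper we measure the gap. The minibatch size is often set by the hardware, so we allow the stratified sampler any number $k\ge b$ of draws, including $k=b$. We also allow it a list of $R$ partitions, one of which is picked at random in each iteration. Let $\rho(b,k,R)$ be the variance factor that it must concede to the worst pairwise negatively correlated sampler of size $b$, on all gradients at once (Definition~\ref{def:price}). We prove that, for an absolute constant $C$,
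\[
\frac{b}{k-b+1}\le\rho(b,k,1)\le\frac{Cb}{k-b+1},
\qquad
\max\Big\{1,\frac bR\Big\}\le\rho(b,b,R)\le C\Big(1+\frac bR\Big).
\]
Thus fixed strata with a fraction $\epsilon\ge1/b$ of extra draws lose a factor $\Theta(1/\epsilon)$. Without extra draws, $\Theta(b)$ partitions are necessary and sufficient for a constant factor. Nothing is assumed about the dimension, the number of examples, or the smoothness of the loss. With $O(b)$ draws, fixed strata lose nothing at all, and on least squares problems their expected objective is no larger at any iteration.

The main idea is to write the variance of a repulsive sampler as the energy of a weighted graph on the examples. We then need a partition that satisfies a Poincar\'e inequality for this graph and has almost exactly $b$ cells. We first find $O(b)$ cells by matrix discrepancy. To remove the surplus cells, we control the trace and the norm of the error separately. This makes the costs of the later stages add rather than multiply, which gives the optimal dependence on $k-b$.

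Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:main} constructs the strata and proves the upper bounds. Section~\ref{sec:examples} gives the matching examples, and Section~\ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:related}
Zhang, Kjellstr\"om and Mandt~\cite{ZKM} introduced DPP minibatches as a generalization of stratified sampling, and~\cite{ZOMS} considered other point processes. Variance bounds of order $b^{-1-1/d}$ for smooth functions of $d$-dimensional data were obtained with orthogonal polynomial kernels in~\cite{BGL}. Recent wavelet kernels reach $b^{-1-2/d}$~\cite{TGBG}.

Some of this work already points toward strata. In~\cite{BGST} a stratified baseline outperformed the DPPs on uniformly spread data, and~\cite{TGBG} identifies the Haar wavelet DPP with stratified sampling on a grid. These results concern particular kernels and smoothness classes. We know of no published comparison covering all repulsive samplers and all functions.

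Piecewise constant approximation on graphs is also studied in multigrid methods~\cite{Br} and graph coarsening~\cite{Lo}. The guarantees there depend on the shape or the local spectrum of the cells that are chosen.

Our proofs borrow several tools. Lemma~\ref{lem:sign} is a version of the matrix partial coloring theorem of Reis and Rothvoss~\cite{RR}, also proved in~\cite{LWZ}. It uses the barrier method of~\cite{BSS}, with a trace in place of the dimension as in~\cite{CNW}. Its repeated use in Lemma~\ref{lem:sparse} follows~\cite{RR}. We use the theorem of Marcus, Spielman and Srivastava~\cite{MSS} for rounding. The proof of Theorem~\ref{thm:list} adapts the filtering and nearest-neighbor merging used for $k$-median in~\cite{CGTS}.

\section{Stratified versus Repulsive Minibatches}\label{sec:main}
\subsection{Preliminaries}
We start with some definitions and properties of weighted graphs. All constants hidden by $O(\cdot)$ are absolute.

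\begin{definition}
A \emph{graph} is a finite set $V$ with symmetric weights $a_{ij}\ge0$, loops allowed, and \emph{masses} $\pi_i=\sum_ja_{ij}>0$. Put $\|f\|_\pi^2=\sum_i\pi_if_i^2$ and $(Mf)_i=\sum_jM_{ij}f_j$, where $M_{ij}=a_{ij}/\pi_i$. The \emph{energy} is
\[
\D(f)=\tfrac12\sum_{i,j}a_{ij}(f_i-f_j)^2=\langle f,(I-M)f\rangle_\pi .
\]
The graph is \emph{admissible} if $\pi_i\le1$ and $a_{ij}\le\pi_i\pi_j$ for all $i,j$. We write $\pi(A)$ and $a(A,B)$ for sums over sets. A nonempty set $Z$ is \emph{dense} if $a(i,Z)>\pi_i/5$ for every $i\in Z$.
\end{definition}

\begin{definition}
The \emph{scatter} of $f$ on a set $A$ is $S_A(f)=\min_z\sum_{i\in A}\pi_i(f_i-z)^2$. For a partition $\C$, let $\Pi f$ replace $f$ by its $\pi$-mean on each cell, and put $S_\C(f)=\sum_{A\in\C}S_A(f)=\|f-\Pi f\|_\pi^2$. The \emph{quotient graph} has the cells as vertices and weights $a(A,B)$.
\end{definition}

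\begin{property}\label{p:basic}
Let $\tau=\tr M^2$, and let $L$ be the span of the eigenvectors of $M$ with eigenvalues in $[1/2,1)$, so that $\dim L\le4\tau$.
\begin{enumerate}
\item[(a)] The cell means of $f$ have energy $\D(\Pi f)\le2\D(f)+4S_\C(f)$ in the quotient graph. Merging cells increases the scatter by the scatter of these means in the quotient graph.
\item[(b)] If $a_{ij}\le\pi_i\pi_j$ for all $i,j$, then $\tau\le\pi(V)$ and $a(A,V\setminus A)\ge\pi(A)(1-\pi(A))$. The quotient of an admissible graph by cells of mass at most $1$ is admissible.
\item[(c)] Let $S$ be a convex combination of forms $S_\C$. If $S$ vanishes on $\ker\D$ and $S\le\Gamma\D$ on $L$, then $S\le(\Gamma+2)\D$ everywhere.
\end{enumerate}
\end{property}
Part (a) follows from $\D(g)\le2\|g\|_\pi^2$ and Pythagoras' theorem. Part (b) follows from $\tau=\sum a_{ij}^2/(\pi_i\pi_j)$ and $a(A,A)\le\pi(A)^2$. For (c), write $f=f_0+f_1+f_2$ with $f_0\in\ker\D$, $f_1\in L$, and $f_2$ spanned by the other eigenvectors. Then $\sqrt{S(f)}\le\sqrt{\Gamma\D(f_1)}+\sqrt{2\D(f_2)}$, and Cauchy--Schwarz applies.

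The energy is an inner product on $\R^V/\ker\D$. For a nonnegative quadratic form $T$ bounded by a multiple of $\D$, we write $\|T\|$ and $\tr T$ for its norm and trace in this inner product. In particular $T\le\|T\|\D$.

\begin{property}[{\cite[Theorem 1.4]{MSS}}]\label{p:mss}
Let $v_1,\dots,v_q$ be independent, finitely supported random vectors with $\|\sum_j\E v_jv_j^\top\|\le\alpha$ and $\E\|v_j\|^2\le\delta$ for all $j$. Then some outcome has $\|\sum_jv_jv_j^\top\|\le(\sqrt\alpha+\sqrt\delta)^2\le2(\alpha+\delta)$.
\end{property}
The cited theorem assumes $\sum_j\E v_jv_j^\top=I$. The form above follows by scaling and adding short deterministic vectors.

\begin{property}\label{p:merge}
Let $\psi(m)=\max\{1,m/2\}$. Consider groups with positive masses, and call a group \emph{light} if its mass is below $1$. If $p$ light groups each point to another group, and we merge along all pointers, then $\sum\psi(\mathrm{mass})$ decreases by at least $p/2$.
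\end{property}
Indeed, consider a merged group containing $t\ge1$ pointing groups. It contains at most one other group. If there is one, its $\psi$-value grows by at most $t/2$. If there is none, then $t\ge2$ and the new $\psi$-value is at most $t/2$.

\subsection{Problem Setting}
The goal is to minimize $P(\w)=\frac1n\sum_{i=1}^n\phi_i(\w)$. A \emph{sampler} produces random weights $\omega\in\R^n$ with $\E\omega_i=1$. Using independent copies $\omega^t$, SGD takes the steps
\begin{equation}\label{eq:sgd}
\w_{t+1}=\w_t-\frac{\eta_t}{n}\sum_{i=1}^n\omega_i^t\nabla\phi_i(\w_t).
\end{equation}

\begin{definition}
A \emph{repulsive sampler of size $b$} draws a set $\B\subseteq[n]$ of exactly $b$ indices, with $\pi_i=\Pr(i\in\B)>0$ and $\Pr(i,j\in\B)\le\pi_i\pi_j$ for $i\ne j$. It uses the weights $\omega_i=\mathbf 1[i\in\B]/\pi_i$.
\end{definition}
This class includes uniform sampling without replacement, projection DPPs, fixed-size DPPs with positive semidefinite kernels, and all strongly Rayleigh distributions of fixed size~\cite{BBL}. Hard-core processes need not belong to it.

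\begin{definition}\label{def:price}
A \emph{stratified sampler with $k$ draws} consists of a partition $\C$ of $[n]$, a positive probability vector $q$ on each cell, and integers $b_A\ge1$ with $\sum_Ab_A\le k$. It makes $b_A$ draws from each cell $A$, all independent. Each draw of $i\in A$ adds $1/(b_Aq_i)$ to $\omega_i$. An \emph{$R$-list} is a mixture of at most $R$ such samplers.

The \emph{price} $\rho(b,k,R)$ is the infimum of all $\rho$ with the following property: for every $n$ and every repulsive sampler $\omega$ of size $b$, some $R$-list $\omega'$ with $k$ draws satisfies $\Cov(\omega')\preceq\rho\Cov(\omega)$.
\end{definition}
The last inequality says that $\V(\sum_i\omega_i'h_i)\le\rho\,\V(\sum_i\omega_ih_i)$ for every $h\in\R^n$. It therefore applies to every loss, iterate and direction.

Given a repulsive sampler, put $a_{ii}=\pi_i^2$ and $a_{ij}=\pi_i\pi_j-\Pr(i,j\in\B)$ for $i\ne j$. Since $|\B|=b$, the $i$-th row sums to $\pi_ib-\pi_i(b-1)=\pi_i$. This defines an admissible graph of total mass $b$. With $f_i=h_i/\pi_i$, we obtain the classical formula~\cite{YG}
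\begin{equation}\label{eq:rep}
\V\Big(\sum_i\omega_ih_i\Big)=\sum_i\pi_if_i^2-\sum_{i,j}a_{ij}f_if_j=\D(f).
\end{equation}

\subsection{Algorithm}
We always sample within a cell $A$ using $q_i=\pi_i/\pi(A)$. If $\B_A^t$ denotes the draws from $A$, then \eqref{eq:sgd} becomes
\[
\w_{t+1}=\w_t-\frac{\eta_t}{n}\sum_{A\in\C}\frac{\pi(A)}{b_A}\sum_{i\in\B_A^t}\frac{\nabla\phi_i(\w_t)}{\pi_i}.
\]
When $\pi$ is constant, this is the update of~\cite{ZZ}, except that our cells may mix labels. By independence,
\begin{equation}\label{eq:strat}
\V\Big(\sum_i\omega_i'h_i\Big)=\sum_{A\in\C}\frac{\pi(A)}{b_A}S_A(f).
\end{equation}
Comparing \eqref{eq:rep} with \eqref{eq:strat}, we need a partition with $\pi(A)/b_A=O(1)$ and $S_\C\le O(\rho)\D$. For a single partition, we proceed as follows.
\begin{enumerate}
\item Reduce the graph to $O(b)$ vertices.
\item Repeatedly coarsen dense sets of very small vertices.
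\item Spread the other small vertices fractionally over the remaining ones.
\item Join groups of mass below $1$ until their number is small enough.
\item Round the fractional assignment and cut the groups into bounded strata.
\end{enumerate}
The construction uses only the weights $a_{ij}$, and never the loss or the iterates.

\subsection{Analysis}
We first prove two lemmas on matrices, and then two on graphs.

\begin{lemma}\label{lem:sign}
Let $A_j,B_j$ be symmetric matrices with $-B_j\preceq A_j\preceq B_j$ for $j\le m$. Suppose $T=\sum_jB_j\preceq I$ and $\tr T\le r$, where $0<r\le m/4$. Then some $\sigma\in\{-1,0,1\}^m$ with at least $m/2$ nonzero entries satisfies $\|\sum_j\sigma_jA_j\|\le16\sqrt{r/m}$.
\end{lemma}
\begin{proof}
Replace $A_j$ by $A_j\oplus(-A_j)$ and $B_j$ by $B_j\oplus B_j$. Now $\tr T\le2r$, and it suffices to bound the largest eigenvalue. Let $\varphi=\sqrt{rm}/4$ and $\delta=32\varphi/m^2$. We choose signs one at a time, keeping the signed sum $Y$ and a number $u$ such that
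\[
Y\prec uI,\qquad\tr\big(T(uI-Y)^{-1}\big)\le\varphi .
\]
This holds initially with $Y=0$ and $u=2r/\varphi$.

Suppose fewer than $m/2$ signs have been chosen, and put $G=((u+\delta)I-Y)^{-1}$. Since $(uI-Y)^{-1}\succeq G+\delta G^2$, we have $\tr(TG)+\delta\tr(TG^2)\le\varphi$. The numbers $\alpha_j=\tr(GB_j)$ sum to at most $\varphi$, and the numbers $\beta_j=\tr(GTGB_j)$ sum to at most $\tr(TG^2)$. By Markov's inequality, some unused $j$ has
\[
\alpha_j\le4\varphi/m\le1/2,\qquad\beta_j\le4\tr(TG^2)/m .
\]
Let $X=G^{1/2}A_jG^{1/2}$ and $Z=G^{1/2}B_jG^{1/2}$. Then $X=Z^{1/2}DZ^{1/2}$ with $\|D\|\le1$, so $\|X\|\le1/2$ and $X^2\preceq\alpha_jZ$. Both matrices $(u+\delta)I-Y\mp A_j$ are therefore positive definite. The average of their inverses is
\[
G^{1/2}(I-X^2)^{-1}G^{1/2}\preceq G+2\alpha_jGB_jG .
\]
For one of the two signs, the new potential is thus at most $\tr(TG)+2\alpha_j\beta_j\le\tr(TG)+\delta\tr(TG^2)\le\varphi$. We take that sign and increase $u$ by $\delta$. At the end, $u\le2r/\varphi+m\delta=16\sqrt{r/m}$.
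\end{proof}

\begin{lemma}\label{lem:sparse}
Let $B_j\succeq0$, and write $B(x)=\sum_jx_jB_j$. Divide the indices into $p$ blocks, and let $x\ge0$ have positive sum on each block. Suppose $B(x)\preceq I$ and $\tr B(x)\le r$, where $r\ge1$, and let $0<\theta\le1$. Then there is $x'\ge0$, supported within the support of $x$ and with the same block sums, that has at most $p+10^6r/\theta^2$ nonzero entries and satisfies $\|B(x')-B(x)\|\le\theta$.
\end{lemma}
\begin{proof}
Append to each $B_j$ a $1\times1$ diagonal block equal to $\tr B_j/r$. We modify $x$ in rounds. While the accumulated change of the enlarged sum has norm at most $1$, that sum has norm at most $2$ and trace at most $2r+2\le4r$.

Suppose the current vector has $p+s$ nonzero entries, with $s>10^6r/\theta^2$. Pairing them within blocks gives $m\ge s/2$ disjoint pairs. For a pair $(j,l)$ with $x_j\le x_l$, the matrix $\frac12x_j(B_l-B_j)$ lies between $\pm\frac12(x_jB_j+x_lB_l)$. Apply Lemma~\ref{lem:sign} with trace bound $2r$. After negating $\sigma$ if necessary, at least $m/4$ pairs have $\sigma=1$.

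In each pair, move weight $\sigma x_j$ from $j$ to $l$. This preserves nonnegativity and the block sums, and reduces $s$ to at most $7s/8$. It changes the sum by at most $64\sqrt{r/s}$ in norm. Over all rounds the change is at most $64\cdot10^{-3}\theta/(1-\sqrt{7/8})<\theta$.
\end{proof}

The next lemma removes a set of vertices by sending their mass to the others.

\begin{lemma}\label{lem:drain}
Suppose $U\subset V$ has no dense subset. Then there are probability vectors $(x_{it})_{t\notin U}$, one for each $i\in V$, with $x_{tt}=1$ for $t\notin U$, such that
\[
\sum_i\pi_ix_{it}\le3\pi_t,\qquad\sum_{i,t}\pi_ix_{it}(f_i-f_t)^2\le5\D(f)\quad\text{for all }f.
\]
\end{lemma}
\begin{proof}
List the vertices outside $U$ first. Then repeatedly list a vertex $i$ that has weight at most $\pi_i/5$ to the set of unlisted vertices, including itself. From $i\in U$, move to an earlier vertex $j$ with probability $Q_{ij}$ proportional to $a_{ij}$. Let $x_{it}$ be the probability that this walk, started at $i$, leaves $U$ at $t$. We have $\pi_iQ_{ij}\le\frac54a_{ij}$, so
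\[
\sum_{i\in U}\pi_iQ_{ij}\le\pi_j/4\quad(j\in U),\qquad\sum_{i\in U}\pi_iQ_{it}\le5\pi_t/4\quad(t\notin U).
\]
Start mass $\pi_i$ at each $i$. By induction backward along the list, the total mass passing through $j\in U$ is at most $\frac43\pi_j$. The mass ending at $t$ is then at most $(1+\frac43\cdot\frac54)\pi_t\le3\pi_t$.

Let $d_i=\sum_tx_{it}(f_i-f_t)^2$, which vanishes outside $U$. For $i\in U$ we have $d_i\le2\sum_jQ_{ij}((f_i-f_j)^2+d_j)$. Each edge is used in only one direction, so $\sum_i\pi_id_i\le\frac52\D(f)+\frac12\sum_j\pi_jd_j$.
\end{proof}

\begin{lemma}\label{lem:coarse}
There are absolute constants $K,C_1\ge1$ such that every dense set $Z$ in an admissible graph can be partitioned into at most $K\pi(Z)$ cells of mass at most $1$, with $\sum_AS_A\le C_1\D$.
\end{lemma}
\begin{proof}
We first claim that \emph{every} graph has a partition into $O(\tau)$ cells with $S_\C\le2422\,\D$, where $\tau=\tr M^2$. Since $\tau$ adds over components, we may assume the graph is connected. Note that $\tau\ge1$.

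For $v\in V$, consider the forms $(Mf)_v^2$ on $(\R^V,\|\cdot\|_\pi)$ and $\frac12\sum_iM_{vi}(f_i-f_v)^2$ on $(L,\D)$. Let $B_v$ be their direct sum. Then $\sum_v\pi_vB_v=M^2\oplus I_L$ has norm at most $1$ and trace at most $5\tau$. Lemma~\ref{lem:sparse}, with one block and $\theta=1/50$, gives weights $s_v\ge0$ supported on $O(\tau)$ \emph{centers}, such that
\begin{align}
\sum_vs_v(Mf)_v^2&\ge\|Mf\|_\pi^2-\tfrac1{50}\|f\|_\pi^2&&(f\in\R^V),\label{eq:cover}\\
\sum_{v,i}s_vM_{vi}(f_i-f_v)^2&\le4\D(f)&&(f\in L).\label{eq:star}
\end{align}

Let $\gamma_i=\sum_vs_vM_{vi}/\pi_i$ and $U=\{i:\gamma_i<1/50\}$. For $A\subseteq U$ we have $0\le M\mathbf1_A\le1$, so \eqref{eq:cover} gives
\[
\|M\mathbf1_A\|_\pi^2\le\tfrac1{50}\pi(A)+\sum_{i\in A}\pi_i\gamma_i\le\tfrac1{25}\pi(A).
\]
Hence $a(A,A)=\langle\mathbf1_A,M\mathbf1_A\rangle_\pi\le\pi(A)/5$, and $A$ is not dense.

Take $x$ from Lemma~\ref{lem:drain}. For $t\notin U$, the numbers $p_{tv}=s_vM_{vt}/(\pi_t\gamma_t)$ form a probability vector on the centers. By \eqref{eq:star}, $\sum_{t,v}\pi_tp_{tv}(f_t-f_v)^2\le200\D(f)$ on $L$. Thus $z_{iv}=\sum_tx_{it}p_{tv}$ satisfies
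\[
\sum_{i,v}\pi_iz_{iv}(f_i-f_v)^2\le(2\cdot5+2\cdot3\cdot200)\D(f)=1210\,\D(f)\qquad(f\in L).
\]
Apply Lemma~\ref{lem:sparse} on $L$ to the forms $\pi_i(f_i-f_v)^2/1210$ and the weights $z$, with one block for each $i$, $r=4\tau$ and $\theta=1$. Afterward all but $O(\tau)$ vertices are assigned to a single center. Group these by center, and make the others singletons. Then $S_\C\le2420\,\D$ on $L$, and Property~\ref{p:basic}(c) proves the claim.

Now apply the claim to the graph induced on $Z$, whose masses $a(i,Z)$ exceed $\pi_i/5$. Its value of $\tau$ is at most $25\pi(Z)$, its energy is at most $\D$, and returning to the masses $\pi$ multiplies the scatter by at most $5$. Finally, greedily split each cell $A$ into at most $1+2\pi(A)$ pieces of mass at most $1$. Splitting does not increase the scatter.
\end{proof}

We can now bound the price of a fixed partition.

\begin{thm}\label{thm:fixed}
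There is an absolute constant $C$ such that $\rho(b,k,1)\le Cb/(k-b+1)$ for all $k\ge b\ge1$.
\end{thm}
\begin{proof}
Suppose first that $k\le2b$, and put $e=(k-b+1)/3\le b$. We construct at most $k$ cells, each of mass $O(1)$, with $S_\C\le O(b/e)\D$. By \eqref{eq:rep} and \eqref{eq:strat}, one draw per cell then suffices.

\medskip\noindent\emph{Step 1: reduction.}
Apply Lemma~\ref{lem:coarse} to $Z=V$. By Property~\ref{p:basic}(a), passing to the quotient graph costs only a constant factor. We may therefore assume that the graph is admissible with $N\le Kb$ vertices. All norms and traces below refer to its energy $\D$.

\medskip\noindent\emph{Step 2: dense sets of small vertices.}
Let $\Lambda=1+4C_1$ and $c=1/(K\Lambda^2)$. Call a cell \emph{small} if its mass is below $c$. Starting from singletons, we build coarser partitions $\C_0,\C_1,\dots$, with scatter forms $S_j$ and quotient energies $T_j(f)=\D(\Pi_jf)$.

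Let $Z_j$ be the union of all dense sets of small vertices in the quotient by $\C_j$. It is dense or empty. If $|Z_j|<e$, stop and put $J=j$. Otherwise, merge the vertices of $Z_j$ using Lemma~\ref{lem:coarse}. This produces at most $Kc|Z_j|=|Z_j|/\Lambda^2$ new cells.

The set $Z_{j+1}$ consists of new cells only. Indeed, any unchanged cells in it would form a dense set together with $Z_j$, contrary to the definition of $Z_j$. Hence $|Z_j|\le N\Lambda^{-2j}$.

The form $S_{j+1}-S_j$ is at most $C_1T_j$ and has rank at most $|Z_j|$. Also $T_j\le2\D+4S_j$. By induction, $\|T_j\|\le2+4\|S_j\|\le2\Lambda^j$. Therefore
\[
\tr(S_{j+1}-S_j)\le2C_1\Lambda^j|Z_j|\le2C_1N\Lambda^{-j}.
\]
If $J\ge1$, then $e\le N\Lambda^{-2(J-1)}$. Writing $T=T_J$, we conclude that
\begin{equation}\label{eq:T}
\|S_J\|+\|T\|=O\big(\sqrt{b/e}\big),\qquad\tr T=O(b).
\end{equation}
From now on, vertices, masses and weights are those of the quotient by $\C_J$. We write $g$ for the cell means of $f$, so that $g$ has energy $T(f)$.

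\medskip\noindent\emph{Step 3: fractional assignment.}
Let $U$ be the set of small vertices outside $Z_J$, and call all other vertices \emph{terminals}. The set $U$ has no dense subset, so Lemma~\ref{lem:drain} provides $x$. Define a graph on the terminals by
\[
a'_{st}=\sum_{i,j}a_{ij}x_{is}x_{jt},\qquad m_t=\sum_sa'_{st}=\sum_i\pi_ix_{it}\in[\pi_t,3\pi_t].
\]
It satisfies $a'_{st}\le m_sm_t$. Splitting $g_s-g_t$ at $g_i$ and $g_j$ shows that
\begin{equation}\label{eq:18}
\tfrac12\sum_{s,t}a'_{st}(g_s-g_t)^2\le3\sum_{i,t}\pi_ix_{it}(g_i-g_t)^2+3T(f)\le18\,T(f).
\end{equation}
Put $\mu_t=m_t+\mathbf1[t\in Z_J]$. Then $c\le\mu_t\le3$ and $\sum_t\mu_t<b+e$.

\medskip\noindent\emph{Step 4: joining light groups.}
We grow a set $F$ of edges between terminals, starting from $F=\emptyset$. Its connected components $G$ are the groups, with masses $\mu(G)$. Define
\[
X=\sum_G\big(\psi(\mu(G))-\mu(G)\big)\le\sum_{G\text{ light}}(1-\mu(G)).
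\]
Initially $X\le N$. While $X\ge e$, we perform the following round.

A light group contains no vertex of $Z_J$. By Property~\ref{p:basic}(b), its outgoing $a'$-weight lies between $c(1-\mu(G))$ and $1$. These weights sum to at least $cX$. Let $\beta=\min\{1,cX\}$, and greedily collect light groups into $q$ disjoint bundles, each of outgoing weight in $[\beta,\beta+1)$. Here the weight of a bundle is the sum over its groups. We have $q\ge1$. If $\beta=1$, we also have $q\ge(cX-1)/2$. In either case,
\[
q\ge q\beta\ge cX/3 .
\]

Each bundle independently chooses an edge $(s,t)$ leaving one of its groups, with probability proportional to $a'_{st}$. By \eqref{eq:18}, the expected sum of the rank-one forms $(g_s-g_t)^2$ is at most $36T/\beta$. At least half of the bundles have expected trace at most $72\tr T/(q\beta)$. Applied to those bundles, Property~\ref{p:mss} selects edges whose forms have a sum of norm
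\[
O\Big(\frac{\|T\|}{\beta}+\frac{\tr T}{q\beta}\Big)=O\Big(\|T\|+\frac{\tr T}{X}\Big).
\]
Add these edges to $F$. By Property~\ref{p:merge}, $X$ decreases by at least $q/4\ge cX/12$.

Since $X$ decreases geometrically, there are $O(1+\log(b/e))$ rounds, and their values of $1/X$ sum to $O(1/e)$. Using \eqref{eq:T}, we obtain
\begin{equation}\label{eq:F}
\sum_{(s,t)\in F}(g_s-g_t)^2\le O\Big(\sqrt{\tfrac be}\,\big(1+\log\tfrac be\big)+\tfrac be\Big)\D(f)=O(b/e)\,\D(f).
\end{equation}
At termination, $\sum_G\psi(\mu(G))<b+2e$.

\medskip\noindent\emph{Step 5: rounding and cutting.}
Each $i\in U$ independently chooses a terminal $t$ with probability $x_{it}$. Let $\ell_{it}$ be the vector representing $f\mapsto g_i-g_t$ in the inner product $\D$, and let $\mathbf e_t$ be the $t$-th coordinate vector. Put
\[
v_i=\sqrt{\pi_i}\,\big(\sqrt{e/b}\;\ell_{it}\oplus\mathbf e_t\big).
\]
Lemma~\ref{lem:drain} gives $\sum_i\E v_iv_i^\top\preceq2\big(5\frac ebT\oplus3I\big)$, which has norm $O(1)$.

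The numbers $\pi_i\E\|\ell_{it}\|^2$ sum to at most $5\tr T$, so fewer than $e$ of them exceed $5\tr T/e$. Make each of these exceptional vertices its own stratum. All other $i\in U$ have $\E\|v_i\|^2=O(1)$. Property~\ref{p:mss} gives an assignment $t(i)$ for them with $\|\sum v_iv_i^\top\|=O(1)$. The two diagonal blocks of this matrix show that
\begin{equation}\label{eq:assign}
\sum_i\pi_i(g_i-g_{t(i)})^2\le O(b/e)\,\D(f),\qquad\sum_{i:\,t(i)=t}\pi_i=O(1)\quad\text{for each }t.
\end{equation}

It remains to cut the groups. Take a rooted spanning tree of each group, using edges of $F$, and traverse it depth first. List a terminal when first entering it if its depth is even, and when finally leaving it if its depth is odd~\cite{Se}. Every second step of the traversal is associated with one listing, at the start or the end of that step. Consecutive listings are therefore at most three steps apart. Each edge is traversed twice, so the squared differences of $g$ between consecutive terminals sum to at most six times the left side of \eqref{eq:F}.

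If $\mu(G)<2$, keep the list as one run. Otherwise, end a run as soon as its $\mu$-mass reaches $2$, and attach any remainder to the last run. This gives at most $\psi(\mu(G))$ runs. Each has $\mu$-mass below $7$, and hence at most $7/c$ terminals.

A run, together with the vertices assigned to it, is a stratum. Its mass is $O(1)$ by \eqref{eq:assign}. To bound its scatter, compare each $g_i$ with $g_{t(i)}$, and then move along the run to its first terminal. As runs have bounded length, \eqref{eq:F} and \eqref{eq:assign} bound the total scatter of $g$ by $O(b/e)\D(f)$. Adding $S_J$ preserves this bound. The number of strata is less than $b+2e+e=k+1$, as required.

Finally, if $k>2b$, use the partition constructed for $2b$ draws and take $\lfloor k/(2b)\rfloor$ draws from each cell. The variance factor is $O(b/k)$, and $b/k\le b/(k-b+1)$.
\end{proof}

With no extra draws, this theorem gives a factor of order $b$. Changing the partition between iterations removes that loss.

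\begin{thm}\label{thm:list}
There is an absolute constant $C$ such that $\rho(b,b,R)\le C(1+b/R)$ for all $b,R\ge1$.
\end{thm}
\begin{proof}
Call a partition \emph{feasible} if $\sum_A\psi(\pi(A))<b+1$. The allocation $b_A=\lfloor\psi(\pi(A))\rfloor$ then uses at most $b$ draws and has $\pi(A)/b_A\le4$. Extend $\D$ and $S_\C$ to vector-valued functions by summing over coordinates. We first show that for any vectors $y_1,\dots,y_n$, some feasible partition has $S_\C(y)\le6000\,\D(y)$.

Let $r_i^2=\sum_jM_{ij}\|y_i-y_j\|^2$, so that $\sum_i\pi_ir_i^2=2\D(y)$. By Markov's inequality and $M_{ij}\le\pi_j$, the indices within distance $3r_i$ of $y_i$ have mass at least $8/9$. Scan the indices by increasing $r_i$, and make $i$ a center if its distance to every earlier center exceeds $6r_i$. Assign each index to its nearest center.

The cell of a center $i$ contains its whole ball of radius $3r_i$, so every cell has mass at least $8/9$. Every $j$ is within distance $6r_j$ of its center. Thus $S_\C(y)\le72\,\D(y)$ and $\D(\Pi y)\le290\,\D(y)$.

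Let $X=\sum_A\psi(\pi(A))-b$. If $X<1$, we are done. Otherwise, the deficits $\delta_A=1-\pi(A)$ of the light cells are at most $1/9$ and sum to at least $X$. Point each light cell to the other cell with the nearest mean, at squared distance $d_A$. Property~\ref{p:basic}(b) gives
\[
\tfrac89\sum_A\delta_Ad_A\le2\D(\Pi y).
\]
The weights $9\delta_A$ lie in $[0,1]$ and sum to at least $9X$. Hence the $\lfloor9X\rfloor\ge8X$ smallest values $d_A$ sum to at most $9\sum_A\delta_Ad_A\le5873\,\D(y)$.

A directed graph of out-degree at most one is 3-colorable. We can therefore keep a third of these cells so that none points to another kept cell. Merge the kept cells into their targets. The scatter increases by at most $5873\,\D(y)$, and Property~\ref{p:merge} reduces $X$ by at least $4X/3$. The result is feasible and has the required scatter.

Every positive semidefinite matrix is the Gram matrix of some $y$. The minimax theorem, applied to feasible partitions and positive semidefinite matrices of trace one, now gives a distribution on feasible partitions with $\E S_\C\le6000\,\D$. Each form in its support vanishes on $\ker\D$.

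To shorten the list, restrict the forms to $(L,\D)$, which has dimension at most $4b$. If $R\le10^6$, choose one partition whose form has trace at most $24000b$, and hence norm $O(b/R)$. Otherwise put $\lambda=\max\{1,4\cdot10^6b/(R-1)\}\le4b$. Apply Lemma~\ref{lem:sparse} to the forms $S_\C/(6000\lambda)$, with one block, $r=4b/\lambda$ and $\theta=1$. This leaves at most $R$ partitions, with $\E S_\C\le12000\lambda\D$ on $L$.

In both cases Property~\ref{p:basic}(c) gives $\E S_\C\le O(1+b/R)\D$ everywhere. Each sampler in the list is unbiased, so the variance of the mixture is the average of the variances \eqref{eq:strat}.
\end{proof}

We now return to SGD. Let $V_\omega(\w)$ be the variance of the gradient estimate at $\w$ under a sampler $\omega$. If $\Cov(\omega')\preceq\rho\Cov(\omega)$, then $V_{\omega'}(\w)\le\rho V_\omega(\w)$ for every $\w$. Suppose $P$ is $H$-strongly convex and $(1/\gamma)$-smooth, $\w_1=0$, and $\eta_t=\eta\in(0,2/(H+1/\gamma)]$. The proof of~\cite[Theorem 2]{ZZ} uses only unbiasedness of the estimates, so the iterates produced by $\omega'$ satisfy
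\[
\E P(\w_{T+1})-P(\w^*)\le\frac{\alpha^T}{2\gamma}\|\w^*\|^2+\frac{\rho\eta^2}{2\gamma}\sum_{t=1}^T\alpha^{T-t}\,\E V_\omega(\w_t),
\qquad\alpha=1-\frac{2\eta H/\gamma}{H+1/\gamma}.
\]
For quadratic losses we can compare the actual errors of the two methods.

\begin{thm}\label{thm:sgd}
For every repulsive sampler of size $b$, there is a fixed stratified sampler with $O(b)$ draws that has the following property. Let all $\phi_i$ be quadratic, and let $P$ be convex with a minimizer. Run \eqref{eq:sgd} with both samplers, using the same starting point and the same deterministic step sizes. Then $\E P(\w_t)$ under the stratified sampler is at most its value under the repulsive sampler, for every $t$.
\end{thm}
\begin{proof}
Theorem~\ref{thm:fixed} gives $\Cov(\omega')\preceq\Cov(\omega)$ for some $k=O(b)$. Write $z_t=(\w_t,1)$. The update has the form $z_{t+1}=(I-\eta_t\sum_i\omega_i^tA_i)z_t$ for fixed matrices $A_i$. With $G_t=I-\eta_t\sum_iA_i$, the second moment $Y_t=\E z_tz_t^\top$ obeys
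\[
Y_{t+1}=G_tY_tG_t^\top+\eta_t^2\sum_{i,j}\Cov(\omega)_{ij}A_iY_tA_j^\top .
\]
Writing positive semidefinite matrices as sums of rank-one terms shows that the right side is monotone in both $Y_t$ and $\Cov(\omega)$. By induction, the stratified second moment is the smaller one for every $t$. Since $P(\w_t)-\min P$ is a positive semidefinite form in $z_t$, the conclusion follows.
\end{proof}

\section{Examples}\label{sec:examples}
In this section we show that both upper bounds are tight, and that repulsion is needed.

\subsection{Matching Lower Bounds}
\begin{thm}\label{thm:lower}
For all $k\ge b\ge1$ and $R\ge1$, we have $\rho(b,k,R)\ge b/(R(k-b+1))$ and $\rho(b,b,R)\ge1$.
\end{thm}
\begin{proof}
Let $n=k+1$, and choose a uniform subset of size $b$. This sampler is repulsive, and $\V(\omega_i)=(k-b+1)/b$ for every $i$.

A stratified sampler with $k<n$ draws has a cell $A$ with $b_A\le|A|-1$. Some $i\in A$ has $q_i\le1/|A|$, and then $\V(\omega'_i)=(1/q_i-1)/b_A\ge1$. Some member of an $R$-list has probability at least $1/R$, so the list has $\V(\omega'_i)\ge1/R$ for some $i$. This proves the first bound.

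For the second, let $k=b$ and $p_i=\Pr(\omega'_i\ne0)$. Then $\sum_ip_i\le b$, and $\E(\omega_i')^2\ge1/p_i$ by Cauchy--Schwarz. Some $i$ therefore has $\V(\omega'_i)\ge n/b-1=\V(\omega_i)$.
\end{proof}

\subsection{Positive Correlations}
Divide an even number $n$ of examples into pairs, and draw one pair uniformly. This sampler has size $2$. It has zero variance on $h=\mathbf1_{\{i\}}-\mathbf1_{\{i'\}}$ whenever $i$ and $i'$ are partners. A stratified sampler with fewer than $n$ draws has a cell containing at least two examples. For $i$ in that cell, its variance on this $h$ is positive. The same holds for any list. Thus no finite variance factor is possible if the sign condition on the correlations is dropped.

\section{Conclusion}\label{sec:conclusion}
We have compared stratified minibatches with all pairwise negatively correlated samplers of a fixed size $b$. The worst-case variance factor is $\Theta(b/(k-b+1))$ for one partition with $k\ge b$ draws, and $\Theta(1+b/R)$ for $R$ partitions with $b$ draws. In particular, such samplers cannot achieve a better order of variance than stratified sampling on any class of losses. Our constants are far too large to rule out useful practical gains, and Theorem~\ref{thm:fixed} relies on a nonconstructive rounding theorem. It remains open to find these strata quickly, and to determine $\rho(b,k,R)$ when both $k-b$ and $R$ are large.

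\end{document}
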